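# A Short Hardness Proof for Content Sharing Design in the Networked Disclosure Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the networked disclosure game of Jia, Qiu, Rajtmajer, and Squicciarini, a platform promotes a budgeted set of connections, and users then decide whether to share personal information. Those authors showed that maximizing equilibrium social welfare is NP-hard, by a reduction from Subset Sum. We give a short proof from Clique that uses the given graph unchanged and rests on one degree count. All users have the same privacy cost, all influence weights are equal, and every connection costs one unit. Even on these instances it is NP-hard to decide whether positive welfare is attainable, so no polynomial-time algorithm has a positive approximation ratio unless P = NP. A second count shows that exact optimization remains NP-hard when the ratio of privacy cost to influence weight is any fixed positive rational.

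## 1 INTRODUCTION

People who disclose personal information online give up some privacy in return for support from their peers. Since a platform decides who sees whose content, it also influences whether this exchange is worthwhile. Jia et al. [2023] model the users' choices as a *networked disclosure game (NDG)* and the platform's task as the *Optimal Self-Disclosure Sharing Problem (OSDSP)*. Their main complexity result, Theorem 3.3 of that paper, states that OSDSP is NP-hard.

This work proves that theorem from one observation. Suppose that disclosing pays off exactly when at least $k-1$ neighbors disclose. Then a nonempty group of users needs at least $\binom{k}{2}$ connections to sustain disclosure, and only a $k$-clique manages with that many. A platform with budget $\binom{k}{2}$ must therefore find a clique in order to create any welfare.

The resulting reduction has no gadgets, no auxiliary users, and no numbers that vary between users or between edges. It does not require finding the best equilibrium of a network, because only the sign of the welfare matters. The one outside result it uses is the NP-hardness of Clique. It also covers equal promotion costs, the case that Jia et al. [2023] adopt for their heuristics.

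## 2 RELATED WORK

**Self-disclosure.** The model and the NP-hardness theorem are due to Jia et al. [2023]. Their proof reduces from Subset Sum, whose hardness depends on large integers, and is deferred to their supplementary material. We know of no other proof of the theorem. We use none of their lemmas or algorithms.

**Network design and influence.** The closest argument that we know is that of Kempe et al. [2020, Theorem 3.4 of the arXiv version]. They reduce Clique to the problem of adding edges so that prescribed players invest in a networked public goods game, and they too combine a common degree threshold with a tight edge budget. Their construction adds a clique on $nk$ new vertices and finishes with a concavity argument. Neither step is needed here. Abebe et al. [2018, Theorem 13] reduce Clique on regular graphs to a seeding problem by subdividing edges and tuning payoffs so that only a clique earns a positive amount. We use the same idea of making the sign of the optimum carry the answer.

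**Subgraphs of large minimum degree.** The link between threshold participation games and such subgraphs is familiar from Bhawalkar et al. [2015]. Amini et al. [2012] study the complexity of finding small ones. It is folklore that the complete graph on $k$ vertices is the smallest graph of minimum degree $k-1$. Our contribution is to notice that OSDSP expresses this fact directly.

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 MODEL

We recall the two parts of the model of Jia et al. [2023]. All numerical inputs are rational.

**Networked Disclosure Game (NDG).** The users $\mathcal V=\{1,\dots,n\}$ are the vertices of a simple undirected graph $(\mathcal V,\mathcal E)$, in which $\mathcal N_i$ is the set of neighbors of $i$. User $i$ either discloses ($x_i=1$) or does not ($x_i=0$), and receives utility

$$U_i(\mathbf x)=x_i\Big(\sum_{j\in\mathcal N_i}w_{j,i}x_j-c_i\Big).\tag{1}$$

The influence weights $w_{j,i}\ge 0$ satisfy $\sum_j w_{j,i}\le 1$, and the privacy costs satisfy $0<c_i\le 1$. A profile $\mathbf x$ is a *pure strategy Nash equilibrium (PSNE)* if every user plays a best response, with ties resolved toward disclosure.

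The *social welfare* is $SW(\mathbf x)=\sum_i U_i(\mathbf x)$. We write $\sigma(\mathcal E)$ for the largest welfare of a PSNE on $(\mathcal V,\mathcal E)$. The profile $\mathbf 0$ is always a PSNE, so $\sigma(\mathcal E)$ is well defined and nonnegative.

**Content Sharing Network Design.** The platform is given an input graph $(\mathcal V,\mathcal E^{in})$, a promotion cost $\lambda_e\ge 0$ for each edge, and a budget $B$. A set $\mathcal E\subseteq\mathcal E^{in}$ is *feasible* if $\sum_{e\in\mathcal E}\lambda_e\le B$.

**Definition 3.1.** *(OSDSP) Given the input graph, weights, costs, and budget, find a feasible $\mathcal E$ that maximizes $\sigma(\mathcal E)$. We denote the maximum by $\mathrm{OPT}$.*

We call an instance *homogeneous with ratio $\gamma$*, where $0<\gamma\le n$, if

$$w_{i,j}=w_{j,i}=\frac1n\ \text{ and }\ \lambda_{\{i,j\}}=1\ \text{ on every input edge},\qquad c_i=\frac{\gamma}{n}\ \text{ for every user}.$$

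Weights on other pairs are zero. These values satisfy the normalizations above.

### 3.2 HARDNESS

The Clique problem asks, given a graph $H$ on $n$ vertices and an integer $2\le k\le n$, whether $H$ has $k$ pairwise adjacent vertices. It is NP-hard [Karp, 1972].

**Theorem 3.2.** *OSDSP is NP-hard. Moreover, deciding whether $\mathrm{OPT}>0$ is NP-hard on homogeneous instances whose ratio is part of the input.*

*Proof.* Given $(H,k)$, form the homogeneous instance with input graph $H$, ratio $\gamma=k-\frac32$, and budget $B=\binom k2$. A user with $d$ disclosing neighbors gains $(d-\gamma)/n$ by disclosing. This is positive if $d\ge k-1$ and negative otherwise.

(1) Suppose that $H$ has a $k$-clique. Promote its $B$ edges and let exactly its members disclose. Each member has $k-1$ disclosing neighbors and every other user has none, so this is a PSNE with positive welfare.

(2) Suppose that a feasible $\mathcal E$ has a PSNE with positive welfare. The set $S$ of disclosing users is nonempty, and each of them has at least $k-1$ neighbors in $S$. Hence $|S|\ge k$, while summing degrees gives

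$$|S|(k-1)\le 2|\mathcal E|\le k(k-1).$$

So $|S|=k$, the set $S$ is a clique, and its edges exhaust the budget.

Thus $H$ has a $k$-clique if and only if $\mathrm{OPT}>0$, and in that case every optimal $\mathcal E$ is the edge set of such a clique. □

**Remark 3.3.** No user in the proof is ever indifferent, so the tie-breaking rule plays no role. If the two directions of a connection are charged separately, take $B=k(k-1)$ and count incoming arcs in step (2).

## 4 IMPLICATIONS FOR ALGORITHM DESIGN

The proof of the main theorem is complete. This section records what the same construction says about approximation (Section 4.1) and about small privacy costs (Section 4.2).

### 4.1 APPROXIMATION

Every number in the reduction is a ratio of integers bounded by $n^2$, so OSDSP is strongly NP-hard. The gap between zero and positive welfare gives more.

**Corollary 4.1.** *Unless P = NP, no polynomial-time algorithm for OSDSP always returns a feasible $\mathcal E$ with $\sigma(\mathcal E)\ge\rho\cdot\mathrm{OPT}$, where $\rho>0$ may depend on the instance. This holds even for homogeneous instances whose ratio is part of the input.*

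*Proof.* Run such an algorithm on the instance of Theorem 3.2. If $H$ has a $k$-clique, then the output has $\sigma(\mathcal E)>0$ by step (1), so it is the edge set of a $k$-clique by step (2). Checking whether the output has this form decides Clique. □

### 4.2 FIXED COST-WEIGHT RATIO

Jia et al. [2023, Theorem 4.6] single out the case $c_i/w_{j,i}\le 1$, in which they show that $\sigma$ is supermodular. The ratio in Theorem 3.2 grows with $k$. The next result shows that exact optimization is hard in their case as well.

**Theorem 4.2.** *For every fixed rational $\gamma>0$, OSDSP is NP-hard on homogeneous instances with ratio $\gamma$.*

*Proof.* Clique instances with $k\le\gamma+1$ can be solved by enumeration in polynomial time, so assume $k>\gamma+1$. Take input graph $H$, ratio $\gamma$, and budget $\binom k2$, and put $T=k(k-1-\gamma)>0$.

(1) Suppose that $H$ has a $k$-clique. Promote its edges and let exactly its members disclose. Since $0<\gamma<k-1$, this is a PSNE, and its welfare is $T/n$.

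(2) Consider any feasible $\mathcal E$ and any profile. If $s$ users disclose and $m$ promoted edges join two of them, then $n\cdot SW=2m-\gamma s$. For $s>k$, the budget gives

$$2m-\gamma s\le k(k-1)-\gamma s<T.$$

For $s\le k$, we have

$$2m-\gamma s\le s(s-1-\gamma)\le s(k-1-\gamma)\le T,$$

with equality throughout only if $s=k$ and $m=\binom k2$. So welfare at least $T/n$ requires $\mathcal E$ to be the edge set of a $k$-clique.

Hence $H$ has a $k$-clique if and only if $\mathrm{OPT}\ge T/n$, and in that case every optimal $\mathcal E$ is the edge set of such a clique. □

## 5 CONCLUSIONS AND DISCUSSIONS

We have derived the NP-hardness of OSDSP from a single degree count on the original Clique instance. The proof shows that the difficulty is already present with identical users and unit promotion costs, where it lies in finding a small group that can sustain its own disclosure.

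Two limitations should be noted. First, we had access only to the opening of the supplementary proof of Jia et al. [2023]. Our claim of simplicity therefore rests on the features listed in Section 1, and not on a line-by-line comparison. Second, Corollary 4.1 uses a ratio that grows with the instance, whereas Theorem 4.2 concerns only exact optimization. We do not determine how well welfare can be approximated when the ratio is fixed.
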